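# Sharp Thresholds for Feature Selection With Lasso for Non-linear Targets and Non-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian features, a linear Lasso can find the relevant features of a non-linear single-index target. We ask which other distributions allow this, and with how many samples. Our features are well-conditioned linear mixtures of i.i.d. sub-exponential sources. We assume irrepresentability, a residual of bounded kurtosis, a non-vanishing correlation between response and index, sparsity $k=o(n)$ and $\log p\le n^{1/20}$.

Suppose the characteristic function of the sources decays polynomially. Then, for every link and every sufficiently spread-out weight vector, the optimally tuned Lasso has the same sample size threshold for signed support recovery as in the Gaussian linear model, including the constant. The decay condition is necessary. For independent features with an atomless law, we also characterize the laws under which the optimal order $\log p/w_{\min}^2$ suffices for every monotone link and every weight vector.

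## 1. Introduction

The Lasso is routinely applied to data that are neither linear nor Gaussian. Zhang, Ray and Guo (2016) showed that linearity can be dropped: in fixed dimension, with Gaussian features, the Lasso selects the support of $w$ when $y=g(w^TX)+\text{noise}$. Their experiments with other feature distributions had mixed outcomes. They asked which distributional conditions are necessary, and what happens with non-Gaussian noise and with more features than samples.

Gaussian features play two roles in this theory. First, they make the best linear fit exactly proportional to $w$. Approximate proportionality in Euclidean norm does not replace this, because selection depends on every coefficient, however small. Second, they turn uncorrelated quantities in the optimality conditions into independent ones. Without independence, the usual perturbation bounds lose a power of the sparsity $k$.

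We replace both steps for features that are linear mixtures of independent sources. Under the assumptions of Section 2, we prove three results.

1. For a general response whose linear residual is nearly uncorrelated with the irrelevant features, the optimally tuned Lasso has a sharp threshold that depends only on second moments (Theorem 3.6).

2. Suppose the characteristic function of the sources decays polynomially and $w_{\max}\to0$. For correlated features, suppose also that $w_{\max}^2=o(w_{\min})$. If the correlation $\mu$ between response and index stays away from zero, the threshold equals that of the Gaussian linear model, whatever the link. The decay condition is necessary and the exponent 2 is sharp (Theorem 3.7).

3. For independent atomless features, order $\log p/w_{\min}^2$ samples suffice for all $w$ and all monotone links with $\mu$ bounded below exactly when the feature density is locally bounded below inside its range (Theorem 3.8).

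For example, with independent features and $k\to\infty$ weights of equal magnitude, the threshold in the second result is

$$2k\log(p-k)\left[1+\Big(1+\sqrt{\tfrac{\log k}{\log(p-k)}}\Big)^2\,\frac{1-\mu^2}{\mu^2}\right].\tag{1}$$

The results hold for every support and sign pattern, and the link may be discontinuous.

Section 2 gives the model and reviews earlier work. Section 3 contains the theorems and proofs. Section 4 treats specific distributions, and Section 5 concludes.

## 2. Definitions, Notation and Related Work

**Model setup.** Fix a law $\nu$ with mean 0, variance 1 and a finite exponential moment $\int e^{c|x|}d\nu$. Let $\varphi$ be its characteristic function and $\kappa_r$ its cumulants. The vector $Z\in\mathbb R^p$ has i.i.d. coordinates with law $\nu$. The features are $X=AZ$ for a $p\times p$ matrix $A$, and $\Sigma=AA^T$. From $n$ independent copies of $(X,y)$, the Lasso computes

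$$\hat w\in\arg\min_u\ \frac1{2n}\sum_{t=1}^n\big(y_t-u^TX^{(t)}\big)^2+\lambda\|u\|_1 .$$

Everything except $\nu$ may vary with $n$. We write $L=\log p$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

A *single-index target* satisfies $E[y\mid X]=g(T)$, where $T=w^TX$. The noise may be non-Gaussian and heteroscedastic. We normalize $ET^2=Ey^2=1$ and put $\mu=E[Ty]$, choosing the sign of $w$ so that $\mu\ge0$. Let $S=\operatorname{supp}w$, $k=|S|$ and $s=\operatorname{sign}(w_S)$. The extreme values of $|w_j|$ on $S$ are $w_{\min}$ and $w_{\max}$.

For any response $y$, set $S$ and signs $s$, define

$$b=\Sigma_{SS}^{-1}E[X_Sy],\qquad e=y-b^TX_S,\qquad \sigma=\|e\|_2,\qquad b_{\min}=\min_{j\in S}s_jb_j .$$

**Definition 2.1 (Sharp threshold).** A sequence $N\in(0,\infty]$ is a sharp threshold if the following hold for each fixed $\varepsilon\in(0,1)$, along any subsequence.

- If $n\ge(1+\varepsilon)N$, then for a suitable deterministic $\lambda$, with probability tending to one, the solution is unique and has sign vector $(s,0)$.
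- If $n\le(1-\varepsilon)N$, then with probability tending to one, no $\lambda>0$ gives a solution with that sign vector.

**Assumptions.** For a fixed $K$:

- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and the rows and columns of $A$ have $\ell_1$ norm at most $K$.
- **(A2)** $\|\Sigma_{JJ}^{-1}\Sigma_{Jj}\|_1\le1-1/K$ for all sets $J$ and all $j\notin J$.
- **(A3)** $\sigma>0$ and $\|e\|_4\le K\sigma$.
- **(A4)** $p\to\infty$, $1\le k\le p/2$, $k=o(n)$ and $L\le n^{1/20}$.

Condition (A2) is the strong irrepresentable condition of Zhao and Yu (2006), imposed on all supports. Constants $c,C$ depend only on $\nu$ and the fixed parameters.

**Definition 2.2 (The sample size $n^*$).** For $j\in S$, put

$$\omega_j^2=(\Sigma_{SS}^{-1})_{jj},\qquad d_j(\lambda)=s_j\big(b-\lambda\Sigma_{SS}^{-1}s\big)_j/\omega_j .$$

For $j\notin S$, put

$$\omega_j^2=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj},\qquad z_j=\Sigma_{jS}\Sigma_{SS}^{-1}s,\qquad \zeta_j=(1-|z_j|)/\omega_j .$$

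Let $d_{(m)}$ and $\zeta_{(m)}$ be the $m$-th smallest values, and let $\tau(\lambda)^2=\sigma^2+\lambda^2s^T\Sigma_{SS}^{-1}s$. Set

$$n_0(\lambda)=\frac{2\tau(\lambda)^2}{\lambda^2}\max_{m\le p-k}\frac{\log m}{\zeta_{(m)}^2},\qquad n_1(\lambda)=2\tau(\lambda)^2\max_{m\le k}\frac{\log m}{d_{(m)}(\lambda)^2},$$

with $n_1(\lambda)=\infty$ if $d_{(1)}(\lambda)\le0$. Finally,

$$n^*=n^*(b,\sigma)=\inf_{\lambda>0}\max\{n_0(\lambda),n_1(\lambda)\}.$$

Row $j$ of $\Sigma_{SS}^{-1}$ is $\omega_j^2$ times a vector with $j$-th entry 1, whose other entries are the negated regression coefficients of $X_j$ on $X_{S\setminus j}$. Thus (A1) and (A2) show that these rows have bounded $\ell_1$ norm. They also show that $\omega_j$, $\zeta_j$ and $-d_j'(\lambda)$ are all of order one.

Consequently $n_0(\lambda)\asymp L\tau^2/\lambda^2$. Finiteness of $n_1(\lambda)$ requires $\lambda\le Cb_{\min}$, and taking $\lambda=cb_{\min}$ gives the matching upper bound in

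$$n^*\asymp L\,(k+\sigma^2/b_{\min}^2)\ \text{ if } b_{\min}>0,\qquad n^*=\infty\ \text{ otherwise.}\tag{2}$$

The function $n^*$ is non-increasing in each $s_jb_j$ and non-decreasing in $\sigma$. Moreover $n^*(tb,t\sigma)=n^*(b,\sigma)$, and $n^*(b,t\sigma)\le t^2n^*(b,\sigma)$ for $t\ge1$. Hence uniform relative changes of $o(1)$ in $\sigma$ and the $b_j$ change $n^*$ by a factor $1+o(1)$.

We use two conditions on $\nu$. Let $I_\nu$ be the interior of the convex hull of its support.

- **(F)** $|\varphi(t)|=O(|t|^{-\alpha})$ as $|t|\to\infty$, for some $\alpha>0$.
- **(G)** On each compact subinterval of $I_\nu$, the law $\nu$ dominates a positive multiple of Lebesgue measure.

### 2.1. Related Work

Brillinger (1982) proved that $b=\mu w_S$ for Gaussian features. Li and Duan (1989) extended this under a linear conditional mean assumption. Wainwright (2009) obtained the threshold $2k\log(p-k)$ for standard Gaussian linear models, and we use his primal-dual witness construction.

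The closest earlier result is that of Neykov, Liu and Cai (2016). They prove support recovery for single-index targets at order $k\log p$, for Gaussian features and without a sharp constant.

For non-Gaussian features, Ai et al. (2014), Goldstein and Wei (2019), and Genzel and Kutyniok (2018) bound the Euclidean estimation error. Their bounds contain an additive bias term and do not give exact selection. Hall and Li (1993) obtain approximate linearity for most directions. Yang, Balasubramanian and Liu (2017) modify the estimator using the known feature density. Universality results for regularized regression include Han and Shen (2022), Dudeja, Sen and Lu (2022), and Mesforush and Parhi (2026). These concern linear targets.

Several of our tools are borrowed. Lemma 3.2 adapts the row-by-row method of characteristics from random matrix theory (Marchenko and Pastur, 1967; see also von Soosten and Warzel, 2019). Condition (F) arises in the central limit theorem for Fisher information (Bobkov, Chistyakov and Götze, 2014). Lemma 3.4 combines that circle of ideas with a cumulant expansion (Barbour, 1986). Lemma 3.5 uses the zero-bias density of Goldstein and Reinert (1997) and the classical device of splitting off a uniform component.

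## 3. Selection Consistency of the Lasso

### 3.1. Theoretical preparations

In the first three lemmas, (A4) holds and $(Z^{(t)},\xi_t)$ are independent copies of a pair $(Z,\xi)$ with $\|\xi\|_4\le C$. The dependence between $\xi$ and $Z$ is arbitrary. We write $E_{t-1}$ for expectation given the first $t-1$ rows. We use the standard bounds

$$P(|f^TZ|>x)\le2e^{-cx}\quad(\|f\|\le C),\qquad \operatorname{Var}(Z^TMZ)\le C\|M\|_F^2 .\tag{3}$$

A *linear form at time $t$* is a variable $f^TZ^{(t)}$, where $\|f\|\le C$ and $f$ is determined by the earlier rows.

**Lemma 3.1.** *For $t\le n$ and $j\le p$, let $Y_{tj}$ be a sum of boundedly many terms $U^4$, $U\xi_t$ or $UU'$, where $U,U'$ are linear forms at time $t$. If $E_{t-1}Y_{tj}^2\le\eta^2$, then*

$$\max_{t,j}\Big|\sum_{i\le t}(Y_{ij}-E_{i-1}Y_{ij})\Big|=O_P\big(\eta\sqrt{nL}+n^{0.45}\big).$$

*In particular, $\max_j\sum_tU_{tj}^4=O_P(n)$ for linear forms $U_{tj}$.*

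*Proof.* With probability tending to one, all the linear forms are at most $n^{0.1}$ in absolute value and all $|\xi_t|\le n^{0.3}$. We may therefore truncate $Y_{tj}$ at $Cn^{0.4}$. Since $E_{t-1}|Y_{tj}|^3\le C$, truncation moves the sum of conditional means by $O(n^{0.2})$.

Freedman's (1975) inequality says that a martingale with increments bounded by $B$ and total conditional variance at most $V$ leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2V+2Bx))$. A union bound gives $O_P(\eta\sqrt{nL}+n^{0.4}L)$. □

The next lemma linearizes least squares in $p$ directions at once, although only $k=o(n)$ is assumed. Let $V\subset\mathbb R^p$ be a $k$-dimensional subspace, and let $x,x_t$ be the projections of $Z,Z^{(t)}$ on $V$. Let $f_1,\dots,f_p$ be unit vectors, each in $V$ or in $V^\perp$. Put $F_j=f_j^TZ$ and $F_{tj}=f_j^TZ^{(t)}$, and define

$$\psi=E[x\xi],\qquad D=\Big(\sum_tx_tx_t^T\Big)^{-1}\sum_t(x_t\xi_t-\psi),\qquad W_j=\frac1{\sqrt n}\sum_t\big(F_{tj}\xi_t-E[F_j\xi]\big).$$

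All operators here act on $V$.

**Lemma 3.2.** *Suppose $|E[F_j\xi]|\le Ck^{-1/2}$ for all $j$. Then, uniformly in $j$,*

*(i) $\sqrt n\,f_j^TD=W_j+o_P(\sqrt L)$ if $f_j\in V$;*

*(ii) $n^{-1/2}\sum_tF_{tj}\,x_t^TD=o_P(\sqrt L)$ if $f_j\perp V$.*

*Proof.* We reveal the rows one at a time. Each unrevealed row is replaced by its expectation with weight $a=1-k/n$. This weight cancels the leading drift. Define

$$H_t=a(n-t)I+\sum_{i\le t}x_ix_i^T,\qquad D_t=H_t^{-1}\Big(a(n-t)\psi+\sum_{i\le t}x_i\xi_i-n\psi\Big).$$

Then $D_n=D$ and $D_0=-k\psi/(an)$. Put $B_t=(H_{t-1}-aI)^{-1}$. For $f_j\perp V$, put $P_{tj}=\sum_{i\le t}F_{ij}x_i$.

*Step 1: preliminary bounds.* For projections of a product vector with bounded eighth moments, $k=o(n)$ implies $E\|n^{-1}\sum_tx_tx_t^T-I\|\to0$ (Srivastava and Vershynin, 2013, Theorem 1.1 and Proposition 1.3). Also $E\|x\xi\|^2\le Ck$ and $\|\psi\|\le C$. Doob's inequality now gives

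$$\max_t\|H_t/n-I\|=o_P(1),\qquad\max_t\|D_t\|=o_P(1).$$

Next,

$$\|P_{tj}\|^2=2\sum_{i\le t}F_{ij}\,x_i^TP_{i-1,j}+\sum_{i\le t}F_{ij}^2\|x_i\|^2 .$$

The first sum is a martingale. Up to the first time that $\|P_{tj}\|>n$, it is $O_P(n\sqrt{nL})$ by Lemma 3.1. The second sum is $O_P(nk)$ by Cauchy–Schwarz and the same lemma. Both bounds are uniform in $j$, so $\max_{t,j}\|P_{tj}\|=o_P(n)$.

Choose a deterministic $\eta\to0$ with $\eta\ge k/n$ such that, with probability tending to one,

$$\|nB_t-I\|\le\eta,\qquad\|D_{t-1}\|\le\eta,\qquad\max_j\|P_{t-1,j}\|\le\eta n$$

for all $t\le n$. Below, every term at time $t$ is implicitly multiplied by the indicator that these bounds hold through time $t$. This indicator is determined by the earlier rows.

*Step 2: the leverages are nearly constant.* Put $\ell_t=x_t^TB_tx_t$ and $\bar\ell=k/(an)$. Then $\operatorname{tr}H_0^{-1}=\bar\ell$ and $a=1/(1+\bar\ell)$. We have

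$$\operatorname{tr}B_t-\operatorname{tr}H_{t-1}^{-1}=a\operatorname{tr}B_t^2+O(k/n^3).$$

The Sherman–Morrison formula therefore gives

$$\operatorname{tr}H_t^{-1}-\operatorname{tr}H_{t-1}^{-1}=\Big(a-\frac1{1+\ell_t}\Big)\operatorname{tr}B_t^2+\frac{\operatorname{tr}B_t^2-x_t^TB_t^2x_t}{1+\ell_t}+O(k/n^3).$$

Let $\Delta=\max_t\|\ell_t-\bar\ell\|_2$. By (3), each increment has $L^2$ norm at most $C(k\Delta+\sqrt k)/n^2$, and $\|\ell_t-\operatorname{tr}B_t\|_2\le C\sqrt k/n$. Summing gives $\Delta\le C\sqrt k/n+Ck\Delta/n$. Hence $\Delta\le C\sqrt k/n$.

*Step 3: the increments.* Put $r_t=\xi_t-x_t^TD_{t-1}$ and $\psi_t=E_{t-1}[x_tr_t]=\psi-D_{t-1}$. The definition of $D_t$ gives $D_t-D_{t-1}=H_t^{-1}(x_tr_t-a\psi_t)$. By Sherman–Morrison,

$$D_t-D_{t-1}=aB_t(x_tr_t-\psi_t)+B_tx_t\,q_t,\qquad x_t^T(D_t-D_{t-1})=\tfrac kn\,r_t-q_t,\tag{4}$$

where

$$q_t=\Big(\frac1{1+\ell_t}-a\Big)r_t+\frac{a\,x_t^TB_t\psi_t}{1+\ell_t}.$$

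Step 2 gives $\|q_t\|_{4/3}\le C\sqrt k/n$. For any linear forms $U_{tj}$, Hölder's inequality and Lemma 3.1 yield

$$\max_j\sum_t|U_{tj}q_t|\le\max_j\Big(\sum_tU_{tj}^4\Big)^{1/4}\Big(\sum_t|q_t|^{4/3}\Big)^{3/4}=O_P(\sqrt k).\tag{5}$$

*Step 4: conclusion.* For (i), multiply the first identity in (4) by $nf_j^T$ and sum. The initial value $nf_j^TD_0$ and the terms containing $q_t$ contribute $O_P(\sqrt k)$. The rest differs from $\sqrt nW_j$ by the centered sum of

$$Y_{tj}=\big(f_j^T(anB_t-I)x_t\big)\xi_t-\big(an\,f_j^TB_tx_t\big)\big(x_t^TD_{t-1}\big).$$

Here $E_{t-1}Y_{tj}^2\le C\eta^2$, so Lemma 3.1 bounds that sum by $o_P(\sqrt{nL})$.

For (ii), we must bound $P_{nj}^TD_n$. By (4), the increment of $P_{tj}^TD_t$ is

$$aP_{t-1,j}^TB_t(x_tr_t-\psi_t)+F_{tj}\big(x_t^TD_{t-1}+\tfrac kn\,r_t\big)+\big(P_{t-1,j}^TB_tx_t-F_{tj}\big)q_t .$$

The last term is controlled by (5). The first is conditionally centered, and the conditional means of the second sum to at most $k|E[F_j\xi]|=O(\sqrt k)$ in absolute value. Both have conditional second moment $O(\eta^2)$, so Lemma 3.1 finishes the proof. □

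**Lemma 3.3.** *Suppose $E\xi^2=1$ and the correlation matrix of $(F_j)$ has bounded operator norm. For any deterministic signs $\epsilon_j$ and nonempty set $J$,*

$$\max_{j\in J}\epsilon_jW_j=\sqrt{2\log|J|}+o_P(\sqrt L).$$

*Proof.* Replace $\xi$ by $\xi'=\xi1\{|\xi|\le n^{0.3}\}$. With probability tending to one no observation changes, and each $E[F_j\xi]$ changes by $O(n^{-0.6})$. Put $\gamma=E\xi'^2\to1$ and $Q=\operatorname{Cov}(Z\xi')$.

By (3), $|E[\xi'^2(Z^TMZ-\operatorname{tr}M)]|\le C\|M\|_F$ for all $M$. Since also $\|E[Z\xi']\|\le1$, we get $\|Q-\gamma I\|_F\le C$. Thus all but $O(1)$ of the $W_j$ have variance at least $1/2$. The exceptions are $O_P(1)$ and may be ignored.

We apply Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns i.i.d. centered vectors in $\mathbb R^d$ whose coordinates satisfy

$$EY_j^2\ge\tfrac12,\qquad E|Y_j|^3\le B,\qquad EY_j^4\le B^2,\qquad Ee^{|Y_j|/B}\le2 .$$

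The normalized sum and the Gaussian vector with the same covariance then assign probabilities to any rectangle that differ by at most $C(B^2\log^7(dn)/n)^{1/6}$. Here $B=Cn^{0.3}$, so the difference tends to zero.

We may thus replace $W_j$ by $f_j^TQ^{1/2}N$, with $N$ standard normal. Since $E\|(Q^{1/2}-\sqrt\gamma I)N\|^2\le C$, it suffices to treat $f_j^TN$.

A union bound gives the upper estimate. For the lower one, fix $\eta>0$. Each coordinate has absolute correlation above $\eta$ with at most $C/\eta^2$ others. So $J$ contains at least $c\eta^2|J|$ coordinates whose absolute correlations are at most $\eta$. Slepian's inequality bounds their maximum below by $\sqrt{2(1-\eta)\log|J|}-O_P(1)$. Let $\eta\downarrow0$. □

We turn to the population coefficients. The next lemma is a version of Brillinger's identity with a relative error in each coordinate.

**Lemma 3.4.** *Assume (F). There are $\delta_0,C>0$ such that the following holds. If $T=v^TZ$ with $\|v\|_2=1$ and $\delta=\|v\|_\infty\le\delta_0$, then for all $j$ and all $h$ with $h(T)\in L^4$,*

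$$\big|E[Z_jh(T)]-v_jE[Th(T)]\big|\le C\delta\,|v_j|\,\|h(T)\|_4 .$$

*Proof.* We may assume $v_j\ne0$. Condition (F) forces $|\varphi(t)|<1$ for $t\ne0$. Together with the expansion at zero, this gives $|\varphi(t)|\le(1+t^2)^{-c}$ for all $t$. By concavity of the logarithm, whenever $\sum_{i\in J}v_i^2\ge1/5$,

$$\prod_{i\in J}|\varphi(v_it)|\le(1+\delta_0^2t^2)^{-c/(5\delta_0^2)}\le C(1+t^2)^{-5},\tag{6}$$

provided $\delta_0$ is small.

*Fisher information.* Consider any partial sum of $T$ with variance at least $1/4$. Use (6), $|\varphi'(t)|\le|t|$ and $|\varphi''|\le1$. Its characteristic function and the first two derivatives are $O((1+t^2)^{-4})$. Its density $q$ therefore satisfies $|q''(u)|\le C/(1+u^2)$.

Let $M(u)=\sup_{|u'-u|\le1}|q''(u')|$. Taylor's formula with step $\sqrt{q/(q+M)}$ and the non-negativity of $q$ give $q'^2\le\frac94q(q+M)$. Hence $\int q'^2/q\le C$.

Let $f$ be the density of $T$, and put $\rho_r=(-1)^r(f^{(r)}/f)(T)$. Split $T$ into three independent partial sums of variance at least $1/4$. For $r\le3$, the variable $\rho_r$ is the conditional expectation given $T$ of the product of $r$ of their scores $-q'/q$. Thus $\|\rho_r\|_2\le C$.

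*An $L^2$ bound.* Let $q$ now be the density of $T-v_jZ_j$, and let $Z'$ be an independent copy of $Z_j$. Put $R=\sqrt{q(u-v_jZ_j)}$ and $R'=\sqrt{q(u-v_jZ')}$. Then $f(u)=ER^2$ and

$$f(u)\,E[Z_j\mid T=u]=\tfrac12E\big[(Z_j-Z')(R-R')(R+R')\big].$$

By Cauchy–Schwarz,

$$\big\|E[Z_j\mid T]\big\|_2^2\le\int E\big[(Z_j-Z')^2(R-R')^2\big]du\le\tfrac14v_j^2\,E(Z_j-Z')^4\int\frac{q'^2}q\le Cv_j^2 .$$

*Expansion.* Define

$$\Gamma=v_j^{-1}E[Z_j\mid T]-\rho_1-\tfrac{\kappa_3}2v_j\rho_2-\tfrac{\kappa_4}6v_j^2\rho_3 .$$

We have shown that $\|\Gamma\|_2\le C$. For all real $t$,

$$-i\varphi'(t)=\big(it+\tfrac{\kappa_3}2(it)^2+\tfrac{\kappa_4}6(it)^3\big)\varphi(t)+O(t^4).$$

Also $E[\rho_re^{itT}]=(it)^rEe^{itT}$. So (6) gives

$$|E[\Gamma e^{itT}]|\le C|v_j|^3t^4(1+t^2)^{-5}.$$

By Fourier inversion, $|\Gamma f|\le C|v_j|^3$ almost everywhere. Splitting at $|T|=1/|v_j|$ and using $ET^4\le C$, we get

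$$\|\Gamma\|_1\le Cv_j^2+\|\Gamma\|_2\,P(|T|>1/|v_j|)^{1/2}\le Cv_j^2 .$$

Hence $\|\Gamma\|_{4/3}\le\|\Gamma\|_1^{1/2}\|\Gamma\|_2^{1/2}\le C|v_j|$, and so

$$\big\|v_j^{-1}E[Z_j\mid T]-\rho_1\big\|_{4/3}\le C\delta .$$

Averaging over $j$ with weights $v_j^2$ gives $\|T-\rho_1\|_{4/3}\le C\delta$. The triangle inequality and Hölder's inequality complete the proof. □

**Lemma 3.5.** *Assume (G) and $\nu(I_\nu)=1$. Let $T=w^TZ$ with $\|w\|_2=1$, let $H$ be an open or closed upper half-line, and let $w_j\ne0$. Then $E[Z_j1\{T\in H\}]/w_j\ge0$. If $P(T\in H)\in[\eta,1-\eta]$, this ratio is at least $c(\nu,\eta)>0$.*

*Proof.* The functions $E[Z_11\{Z_1>x\}]$ and $E[Z_11\{Z_1\ge x\}]$ are non-negative and locally bounded below on $I_\nu$. Choose a bounded continuous $h\ge0$ below both, positive exactly on $I_\nu$, with $h(x)\,dx\le\nu$.

Let $t$ be the endpoint of $H$ and put $U_j=T-w_jZ_j$. Conditioning on $U_j$ shows that the ratio is at least

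$$|w_j|^{-1}E\,h\big((t-U_j)/w_j\big)\ge0.\tag{7}$$

Suppose (7) tends to zero along a sequence of instances with $P(T\in H)\in[\eta,1-\eta]$. Order the weights by decreasing magnitude. Along a subsequence, $w_i\to v_i$ for each $i$ and $t\to t_\infty$. By Lindeberg's theorem, $T$ converges in law to

$$T_\infty=\sum_iv_iZ_i+\sqrt{1-\|v\|^2}\,N,$$

where $N$ is an independent standard normal. Both $P(T_\infty\ge t_\infty)$ and $P(T_\infty\le t_\infty)$ are at least $\eta$.

*Case $v_1\ne0$.* Put $U=T_\infty-v_1Z_1$. Each summand of $U$ has an interval containing zero as its support, so $\operatorname{supp}U$ is an interval, possibly a point. Almost surely $T_\infty$ lies in the open interval $v_1I_\nu+\operatorname{supp}U$, and hence so does $t_\infty$. Therefore

$$E\,h\big((t_\infty-U')/v_1\big)>0$$

for every $U'$ with the same support as $U$.

If $j=1$ along a subsequence, this contradicts the convergence of (7) to zero. Otherwise, bound the law of $Z_1$ below by $h(x)\,dx$ and change variables. Then (7) is at least

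$$\Big(\int h\Big)\,|w_1|^{-1}E\,h\big((t-U_1')/w_1\big),$$

where $U_1'$ is $U_1$ with $Z_j$ replaced by a variable of density proportional to $h$. Pass to a subsequence on which $j$ is constant or tends to infinity. In both cases $U_1'$ converges to a variable with the same support as $U$, and we again have a contradiction.

*Case $v_1=0$.* By (G), $\nu$ is a mixture, with weights $\pi$ and $1-\pi$, of a centered uniform law and another centered law. Split $U_j$ accordingly and condition on the mixture labels.

The squared weights in the uniform part sum to $\pi+o_P(1)$. Apply (6) to the uniform law, after rescaling. By dominated convergence, the density of this part converges uniformly to a non-degenerate normal density. The other part has variance at most one.

Hence, on any fixed compact set, the law of $U_j$ eventually dominates a fixed positive multiple of Lebesgue measure. This bounds (7) away from zero, a contradiction. □

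### 3.2. Main Results

The first theorem needs no single-index structure.

**Theorem 3.6 (Sharp threshold).** *Assume (A1)–(A4) and*

$$\max_{j\notin S}|E[X_je]|=o\big(\sigma\sqrt{L/n^*}\big),\tag{8}$$

*where the left side must vanish if $n^*=\infty$. Then $n^*(b,\sigma)$ is a sharp threshold.*

*Proof.* Let $V$ be spanned by the rows of $A$ indexed by $S$. Take

$$F_j=(\Sigma_{SS}^{-1}X_S)_j/\omega_j\quad(j\in S),\qquad F_j=(X_j-\Sigma_{jS}\Sigma_{SS}^{-1}X_S)/\omega_j\quad(j\notin S).$$

Their correlation matrix has bounded norm by (A1). For $\lambda>0$, put

$$\xi=(e+\lambda s^T\Sigma_{SS}^{-1}X_S)/\tau(\lambda).$$

As $\lambda$ varies, $\xi$ moves on the unit circle spanned by two orthonormal variables, the normalizations of $e$ and $s^T\Sigma_{SS}^{-1}X_S$. Both have bounded fourth moments, and both satisfy the hypothesis of Lemma 3.2. For the first, use (8) and $n^*\ge ckL$. For the second, use $\|\Sigma_{SS}^{-1}s\|_\infty\le C$.

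By linearity, Lemma 3.2 holds uniformly in $\lambda$. On this circle, the $W_j$ have a common Lipschitz constant $O_P(\sqrt L)$. A finite net therefore makes Lemma 3.3 uniform in $\lambda$ for each given $J$.

Let $\hat b\in\mathbb R^S$ solve the stationarity equations $\hat c_S=\lambda s$, where

$$\hat c_j=n^{-1}\sum_tX_j^{(t)}\big(y_t-\hat b^TX_S^{(t)}\big).$$

The Gram matrix on $S$ is invertible with probability tending to one. A Lasso solution with signs $(s,0)$ then exists if and only if $s_j\hat b_j>0$ on $S$ and $|\hat c_j|\le\lambda$ off $S$. It is unique if the latter inequalities are strict.

Since $\tau E[X_S\xi]=\lambda s$, the residuals of $\hat b$ are $\tau(\xi_t-x_t^TD)$. Lemma 3.2 gives, uniformly in $j$ and $\lambda$,

$$s_j\hat b_j/\omega_j=d_j(\lambda)+\tau n^{-1/2}\big(s_jW_j+o_P(\sqrt L)\big),\qquad j\in S,\tag{9}$$

$$\hat c_j=\lambda z_j+E[X_je]+\omega_j\tau n^{-1/2}\big(W_j+o_P(\sqrt L)\big),\qquad j\notin S.\tag{10}$$

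Fix $\eta>0$ small in terms of $\varepsilon$. Note that $n_0$ is non-increasing and $n_0((1-\eta)\lambda)\le(1-\eta)^{-2}n_0(\lambda)$.

*Success.* Let $n\ge(1+\varepsilon)n^*$. Choose $\lambda_0$ with $\max\{n_0(\lambda_0),n_1(\lambda_0)\}\le(1+\eta)n^*$, and put $\lambda=(1-\eta)\lambda_0$. Then

$$n_0(\lambda)\le n/(1+\varepsilon/2),\qquad\lambda\ge c\,\tau(\lambda)\sqrt{L/n^*}.$$

So the bias $E[X_je]$ and the remainders in (9) and (10) are $o_P(\lambda)$.

In any deterministic ordering of a set of features, the $m$-th one satisfies $|W_j|\le\sqrt{2\log m}+o_P(\sqrt L)$, uniformly in $m$. This follows by applying Lemma 3.3 on a finite grid of values of $\log m/L$.

Order the irrelevant features by $\zeta_j$. The definition of $n_0$ gives

$$\tau n^{-1/2}|W_j|\le\lambda\zeta_j(1+\varepsilon/2)^{-1/2}+o_P(\lambda),$$

so $|\hat c_j|<\lambda$ for all $j\notin S$. Order the relevant features by $d_j(\lambda_0)$. The $m$-th one has

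$$d_j(\lambda)\ge d_j(\lambda_0)+c\eta\lambda\ge\tau(\lambda)\sqrt{2\log m/n}+c\eta\lambda,$$

so $s_j\hat b_j>0$ for all $j\in S$.

*Failure.* Let $n\le(1-\varepsilon)n^*$. By (8), the bias can be absorbed in the remainder of (10). Put

$$\lambda_2=\inf\{\lambda:n_0(\lambda)\le(1+\eta)n\}\in(0,\infty].$$

Let $m$ attain the maximum defining $n_0$, so that $\log m\ge cL$. Let $J$ contain the $m$ irrelevant features with smallest $\zeta_j$. For $\lambda<\lambda_2$ and $j\in J$,

$$\lambda\zeta_j\le\tau\sqrt{2\log m/((1+\eta)n)}.$$

Apply Lemma 3.3 with signs satisfying $\epsilon_jz_j=|z_j|$. It shows that $\max_J|\hat c_j|>\lambda$ for all $\lambda<\lambda_2$ simultaneously.

If $\lambda_2<\infty$, put $\lambda_1=(1-\eta)\lambda_2$. Then $n_0(\lambda_1)<n^*$, which forces $n_1(\lambda_1)\ge n^*$. So there is a nonempty $J'\subset S$ on which $d_j(\lambda_1)\le\tau(\lambda_1)\sqrt{2\log|J'|/n}$. For $\lambda\ge\lambda_2$ and $j\in J'$,

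$$d_j(\lambda)\le\tau(\lambda)\sqrt{2\log|J'|/n}-c\eta\lambda,\qquad\lambda\ge c\,\tau(\lambda)\sqrt{L/n}.$$

Lemma 3.3 with $\epsilon_j=-s_j$, together with (9), gives $\min_{J'}s_j\hat b_j<0$ for all $\lambda\ge\lambda_2$ simultaneously. □

For a single-index target, define

$$n_G=n^*\big(\mu w_S,\sqrt{1-\mu^2}\big).$$

By Theorem 3.6, this is the threshold of the linear model with $N(0,\Sigma)$ features, weights $\mu w$ and Gaussian noise of variance $1-\mu^2$. When $\Sigma=I$ and the weights have equal magnitude, balancing $n_0$ and $n_1$ gives (1).

**Theorem 3.7 (Arbitrary links).** *Consider single-index targets satisfying (A1)–(A4), with $\mu$ bounded away from zero and $w_{\max}\to0$.*

*(a) Suppose (F) holds, and either $A=I$ or $w_{\max}^2=o(w_{\min})$. Then $n_G$ is a sharp threshold.*

*(b) If (F) fails, there are such targets with $A=I$ whose threshold is infinite.*

*(c) If $\kappa_3\ne0$, there are such targets with correlated features and $w_{\min}\asymp w_{\max}^2$ whose threshold is infinite.*

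*Proof.* (a) Put $v=A^Tw$, $\delta=\|v\|_\infty\le Kw_{\max}$ and $e_0=y-\mu T$. Lemma 3.4 with $h(u)=g(u)-\mu u$ gives

$$|E[Z_ie_0]|\le C\delta\,|v_i|\,\|e_0\|_4\qquad\text{for all }i.\tag{11}$$

Now $b-\mu w_S=\Sigma_{SS}^{-1}E[X_Se_0]$ has Euclidean norm at most $C\delta\|e_0\|_4$. Hence $\|e-e_0\|_4\le C\delta\|e_0\|_4$. By (A3),

$$\|e_0\|_4\le C\sigma,\qquad\sigma=(1+o(1))\sqrt{1-\mu^2}.$$

If $A=I$, then (11) gives $b_j=w_j(\mu+O(\delta))$, and the left side of (8) is zero.

For general $A$, (11) and (A1) give $\|E[Xe_0]\|_\infty\le C\delta^2\sigma=o(\sigma w_{\min})$. By (A2), the same bound holds for $\|b-\mu w_S\|_\infty$ and for the left side of (8). Since $k\le C/w_{\min}^2$, (2) gives $n^*\le CL/w_{\min}^2$. So (8) holds.

In both cases $b_j=(1+o(1))\mu w_j$ uniformly on $S$. Therefore $n^*=(1+o(1))n_G$, and Theorem 3.6 applies.

(b) In this part and the next, $y$ is $g(T)$ plus independent standard normal noise. Normalizing $y$ changes it by a bounded factor, and (A3) holds.

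If (F) fails, then $\sup_{t>0}t|\varphi(t)|^m=\infty$ for every $m$. Put $U=m^{-1/2}\sum_{i\le m}Z_i$. Choose $t>0$ and a phase $\theta$ with $t\,E\cos(tU+\theta)\le-4$. Let

$$g(u)=u+\tfrac12\sin(tu+\theta),\qquad T=\sqrt{1-r^2}\,U+rZ_{m+1}.$$

Then $E[Tg(T)]\ge1/2$. As $r\downarrow0$, dominated convergence gives

$$E[Z_{m+1}g(T)]/r\to Eg'(U)\le-1.$$

For small $r$ we thus have $b_{\min}<0$ and $n^*=\infty$. Let $m\to\infty$ and apply Theorem 3.6.

(c) Let $X_2=(Z_1+\sqrt3Z_2)/2$, let $X_i=Z_i$ otherwise, and take $g(u)=u+u^2$. Then $E[Z_ig(T)]=v_i+\kappa_3v_i^2$. Take $w_2=\dots=w_k\asymp k^{-1/2}$ with $k\to\infty$, and $w_1=O(w_2^2)$. Before normalizing $y$, we have $E[Tg(T)]\to1$ and

$$b_1=w_1+\gamma w_2^2+o(w_2^2),\qquad\gamma=\kappa_3(1-\sqrt3)/4 .$$

The choice $w_1=-\gamma w_2^2/2$ gives $b_1$ the wrong sign. The left side of (8) is zero, so the threshold is infinite. □

For smooth links, (F) can be dropped. Suppose $|g''|\le K$ and $1-\mu^2\ge1/K$. Taylor's formula gives $E[Z_ig(T)]=v_iEg'(T)+O(v_i^2)$. Multiplying by $v_i$ and summing gives $\mu=Eg'(T)+O(\delta)$, and (11) follows. Part (a) then holds for every $\nu$ in our model, including discrete laws.

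**Extension to arbitrary weights.** For monotone links and independent features, the weights need not be spread out.

**Theorem 3.8 (Monotone links).** *Let $A=I$, and consider single-index targets with non-decreasing $g$ that satisfy (A3) and (A4).*

*(a) Suppose (G) holds and $\nu(I_\nu)=1$. For each $\rho>0$ there is $c>0$ such that $b_j/w_j\ge c$ on $S$, for every $w$ and every such link with $\mu\ge\rho$. The sharp threshold is then at most $C(\nu,\rho)\log p/w_{\min}^2$.*

*(b) If (G) fails, there are such targets with $k=2$ and $\mu$ bounded away from zero whose sharp threshold satisfies $n^*w_{\min}^2/\log p\to\infty$.*

*Proof.* The left side of (8) is zero, so Theorem 3.6 applies in both parts.

(a) Put $H_z=\{u:g(u)>z\}$ and $\pi_z=\min\{P(T\in H_z),P(T\notin H_z)\}$. Since $Eg(T)^2\le1$, we have $\pi_z\le z^{-2}$. By Fubini's theorem,

$$\mu=\int E[T1\{T\in H_z\}]\,dz,\qquad b_j=\int E[Z_j1\{T\in H_z\}]\,dz .$$

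The first integrand is at most $\min\{1,\|T\|_4\pi_z^{3/4}\}$. The levels with $\pi_z<\eta$ therefore contribute at most

$$C\int\min(\eta,z^{-2})^{3/4}dz\le C\eta^{1/4}.$$

Choose $\eta$ to make this at most $\rho/2$. The set $\{z:\pi_z\ge\eta\}$ then has measure at least $\rho/2$. Lemma 3.5 gives $b_j/w_j\ge c(\nu,\eta)\rho/2$. Now use (2) and $k\le1/w_{\min}^2$.

(b) Some compact interval $J\subset I_\nu$ contains subintervals $J'$ with $\nu(J')/|J'|$ arbitrarily small. Let $g$ be smooth and rise from 0 to 1 inside $J'$, with $0\le g'\le2/|J'|$. Take $w=(\sqrt{1-r^2},r)$ and add standard normal noise. As $r\downarrow0$,

$$\frac{E[Z_2g(T)]}r\to Eg'(Z_1)\le\frac{2\nu(J')}{|J'|},\qquad E[Tg(T)]\to E[Z_1g(Z_1)]\ge\inf_{x\in J}E[Z_11\{Z_1>x\}]>0 .$$

Thus $b_2/w_{\min}$ can be made to tend to zero while $\mu$ and $\sigma$ stay bounded below. Apply (2). □

No selection method improves on the order in Theorem 3.8(a) over the same class of targets.

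**Proposition 3.9.** *Let $A=I$, $p\to\infty$ and $k\le p/2$. Let $y=\mu T+\sqrt{1-\mu^2}\,N$, with $0<\mu<1$ and independent standard normal $N$. Suppose a method recovers the support with probability tending to one, uniformly over permutations of $w$. Then*

$$n\ge(2-o(1))\,\frac{(1-\mu^2)\log p}{\mu^2w_{\min}^2}.$$

*Proof.* Fix all weights but the smallest, which has $p-k+1$ possible positions. Each resulting sample law has Kullback–Leibler divergence $n\mu^2w_{\min}^2/(2(1-\mu^2))$ from the law with that weight removed. Fano's inequality gives the claim. □

Suppose also that $\mu$ is fixed, $kw_{\min}^2\to0$ and $\log k=o(\log p)$. Taking $\lambda=(1-o(1))\mu w_{\min}$ in Definition 2.2 shows that $n_G$ matches this lower bound. In that regime, under the hypotheses of Theorem 3.7(a) with $A=I$, the optimally tuned Lasso attains the minimax sample size over links, including the constant.

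## 4. Examples

*Covariances.* Zhang, Ray and Guo experiment with $\Sigma=I$ and $\Sigma_{ij}=\rho^{|i-j|}$, where $0<\rho<1$. The latter is generated by $X_1=Z_1$ and $X_j=\rho X_{j-1}+\sqrt{1-\rho^2}Z_j$, which satisfies (A1). The linear regression of a feature on any set uses only its nearest member on each side. The coefficients have $\ell_1$ norm at most $2\rho/(1+\rho^2)<1$, so (A2) holds. Theorem 3.7 therefore covers this design with non-Gaussian innovations.

*Continuous laws.* A density of bounded variation satisfies (F). A density that is continuous and positive inside its range satisfies (G). After standardization, the uniform, Weibull (shape 1.5) and Beta(2,2) laws tested in that paper satisfy both conditions. The failure reported there for Beta(2,2) does not conflict with our theorems, since that law is not centered and the test link is not monotone. The Cauchy law lies outside our assumptions.

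*Discrete laws.* Binary features violate both (F) and (G). They have the Gaussian threshold for smooth links and spread-out weights, as noted after Theorem 3.7. For general links, and even for monotone links with unequal weights, the Lasso can fail on them.

## 5. Conclusion

Under (A1)–(A4), with spread-out weights and $\mu$ bounded below, polynomial decay of the characteristic function is exactly what makes the Gaussian linear threshold valid for all links. For independent atomless features, a density that is locally bounded below is exactly what gives the optimal order for all monotone links and all weights.

Our thresholds concern the best choice of $\lambda$, and we have not analyzed data-driven tuning. Heavy-tailed sources, dependence beyond linear mixing and the group Lasso are also not covered.
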